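# A Short Proof of Linear Convergence of Block-Coordinate Gradient Descent under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng and Yun studied a block-coordinate gradient descent method, with Gauss-Southwell-$q$ block selection and Armijo stepsizes, for minimizing a smooth function $f$ plus a convex function under linear equality constraints. Their linear convergence theorem allows $f$ to be nonconvex. It assumes a Lipschitz gradient, a local error bound, separation of stationary values, and uniform bounds on the scaling matrices and initial stepsizes. We give a short, self-contained proof of this theorem in full. One inequality, obtained by completing a square, is evaluated at two vectors, and the original perturbation analysis of search directions is not needed. A third evaluation bounds the number of iterations when $f$ is convex and the initial level set lies within a bounded distance of the minimizers. We obtain their bound for this case with one term doubled, and show by example that the doubling is a necessary correction.

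## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+cQ(x),\qquad Q(x)=\begin{cases}P(x)&\text{if }Ax=b,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$
Here $c>0$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $P$ is proper, convex and lower semicontinuous (lsc). The set $\operatorname{dom}Q$ is nonempty, and $f$ is continuously differentiable on an open set containing it. The Lasso and support vector machine training are examples.

Tseng and Yun [10], building on [9], analyzed a block-coordinate gradient descent (CGD) method for (1). We take as their main theorem the linear convergence result [10, Theorem 4.2]. It requires neither convexity of $f$, nor separability of $P$, nor bounded iterates. Its proof follows the error bound scheme of Luo and Tseng [6] and keeps track of four search directions. Their lengths are related by two applications of a perturbation bound [10, Lemma 3.2]. A further estimate [10, Lemma 3.3] controls the objective at the next iterate.

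Later work offers short arguments in related settings. The closest to ours is that of Karimi, Nutini and Schmidt [2]. They measure progress by the optimal value of the proximal subproblem, and connect the resulting proximal Polyak–Łojasiewicz condition with error bounds. Ramesh et al. [8] apply this condition to the Gauss-Southwell-$q$ rule with linear constraints. The condition makes every stationary point a global minimizer, so it does not cover the theorem of [10]. Lee and Wright [3] treat variable metrics and line searches, with linear rates for certain convex problems. In the nonconvex case, Li and Pong [4] show that the error bound and separation assumptions imply a Kurdyka–Łojasiewicz inequality with exponent $1/2$. That inequality is local, and the rates drawn from it usually presuppose bounded iterates. Zhu and Deng [12] use a proximal gap function for steps in all coordinates, assuming bounded level sets.

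Our proof retains the Luo–Tseng scheme and shares the viewpoint of [2]. For $x\in\operatorname{dom}Q$, put
$$\varphi_x(u)=\nabla f(x)^Tu+cQ(x+u)-cQ(x).\tag{2}$$
Under the hypotheses of the theorem, we show that the decrease $s^k=F(x^k)-F(x^{k+1})$ at iteration $k$ satisfies
$$-\varphi_{x^k}(u)\le \frac{s^k}{\kappa}+\frac{\bar\delta}{2}\|u\|^2\qquad\forall u\in\mathbb R^n,\tag{3}$$
with positive constants $\kappa,\bar\delta$. Blocks and matrices play no further role. One choice of $u$ bounds the residual in the error bound, and a second bounds the objective gap at the current iterate. No two directions are compared in length, and both lemmas mentioned above drop out.

The complete proof consists of Lemmas 2.1, 2.2 and 3.1, Corollary 3.1, and the argument following Theorem 4.2. It uses only calculus and elementary convexity. The remaining results are supplements that it does not depend on: stationarity of cluster points in $\operatorname{dom}Q$ (Theorem 4.1), the corrected complexity bound for convex $f$ (Section 5), and the existence of small admissible blocks for separable $P$ (Section 6). We do not revisit the operation counts or the bi-level problem of [10].

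Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal N=\{1,\dots,n\}$, and $A_j$ is the $j$th column of $A$. We write $a^+=\max\{a,0\}$ and $\ln^+a=\ln\max\{a,1\}$. For symmetric matrices, $H\succeq D$ means that $H-D$ is positive semidefinite. A superscript $k$ on an algorithmic quantity is an iteration index.

## 2 The Coordinate Gradient Descent Method

We first record three facts about $\varphi_x$. It is convex and lsc with $\varphi_x(0)=0$, so
$$\varphi_x(tu)\le t\varphi_x(u)\qquad(0<t\le1).\tag{4}$$
Next, $x\in\operatorname{dom}Q$ is called *stationary* if $F'(x;u)\ge0$ for all $u$. Since $F'(x;u)=\inf_{t>0}\varphi_x(tu)/t$, this is equivalent to $\varphi_x\ge0$. We denote the set of stationary points by $\bar X$.

Finally, consider the following condition, for $\ell\in\mathcal N$ and $L>0$:
$$\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|\quad\text{for all }x,y\in\operatorname{dom}Q\text{ differing in at most }\ell\text{ coordinates.}\tag{5}$$
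When it holds, integration along the segment gives, for such $x$ and $y$,
$$|F(y)-F(x)-\varphi_x(y-x)|\le\frac L2\|y-x\|^2.\tag{6}$$

For nonempty $\mathcal J\subseteq\mathcal N$, let $S_{\mathcal J}=\{u\mid Au=0,\ u_j=0\ \forall j\notin\mathcal J\}$. If $H$ is symmetric and positive definite on $S_{\mathcal J}$, define
$$q_H(x;\mathcal J)=\min_{u\in S_{\mathcal J}}\Big\{\varphi_x(u)+\frac12u^THu\Big\},\tag{7}$$
and let $d_H(x;\mathcal J)$ be the unique minimizer. These are the quantities of [10], because $\varphi_x(u)=\infty$ when $Au\ne0$. The only property of the minimizer that we need is its usual optimality condition.

**Lemma 2.1.** *The vector $d=d_H(x;\mathcal J)$ satisfies*
$$\varphi_x(d)+d^THd\le\varphi_x(u)+d^THu\qquad\forall u\in S_{\mathcal J}.\tag{8}$$
*In particular, $\varphi_x(d)\le-d^THd$.*

**Proof.** Compare $d$ with $d+t(u-d)$ in (7), where $0<t\le1$. Convexity gives
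$$0\le t\big(\varphi_x(u)-\varphi_x(d)+d^TH(u-d)\big)+O(t^2).$$
Divide by $t$ and let $t\downarrow0$. For the last assertion take $u=0$. ∎

The method and its two rules are those of [10].

> **CGD method.** Start from $x^0\in\operatorname{dom}Q$. At iteration $k$, select a nonempty block $\mathcal J^k$, a symmetric matrix $H^k$ that is positive definite on $S_{\mathcal J^k}$, and a stepsize $\alpha^k>0$. Set
> $$d^k=d_{H^k}(x^k;\mathcal J^k),\qquad x^{k+1}=x^k+\alpha^kd^k.$$

> **Armijo rule.** Fix $\beta,\sigma\in(0,1)$ and $\gamma\in[0,1)$. Given $\alpha^k_{\rm init}>0$, the stepsize $\alpha^k$ is the first $\alpha$ among $\alpha^k_{\rm init},\beta\alpha^k_{\rm init},\beta^2\alpha^k_{\rm init},\dots$ such that
> $$F(x^k+\alpha d^k)\le F(x^k)+\sigma\alpha\Delta^k,\qquad\text{where }\Delta^k=\varphi_{x^k}(d^k)+\gamma(d^k)^TH^kd^k.\tag{9}$$

> **Gauss-Southwell-$q$ rule.** Fix $\upsilon\in(0,1]$. For a symmetric positive definite matrix $D^k$, the block satisfies
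> $$q_{D^k}(x^k;\mathcal J^k)\le\upsilon\,q_{D^k}(x^k;\mathcal N).\tag{10}$$

We collect in one assumption the conditions that [10] imposes on the method.

**Assumption 1.** The method uses both rules above, and $\inf_k\alpha^k_{\rm init}>0$. There are constants $0<\underline\lambda\le\bar\lambda$ and $0<\underline\delta\le\bar\delta$ such that, for all $k$,
$$\underline\lambda\|u\|^2\le u^TH^ku\le\bar\lambda\|u\|^2\quad\forall u\in S_{\mathcal J^k},\qquad\bar\delta I\succeq D^k\succeq\underline\delta I.$$

By Lemma 2.1,
$$-\Delta^k\ge(1-\gamma)\underline\lambda\|d^k\|^2.\tag{11}$$
By (4), $F(x^k+\alpha d^k)-F(x^k)\le\alpha\Delta^k+o(\alpha)$. Thus the line search terminates if $d^k\ne0$, and it stops at once if $d^k=0$. Writing $s^k=F(x^k)-F(x^{k+1})$, we obtain from (9) and (11)
$$s^k\ge-\sigma\alpha^k\Delta^k\ge0,\qquad\|x^{k+1}-x^k\|^2\le\frac{\alpha^ks^k}{\sigma(1-\gamma)\underline\lambda}.\tag{12}$$

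The following stepsize bound is the standard one [9, 10].

**Lemma 2.2.** *Suppose Assumption 1 and (5) hold, with $|\mathcal J^k|\le\ell$ for all $k$. Then, for all $k$,*
$$\alpha^k\ge\underline\alpha:=\min\Big\{\inf_i\alpha^i_{\rm init},\ \beta\hat\alpha\Big\},\qquad\text{where }\hat\alpha=\min\Big\{1,\frac{2\underline\lambda(1-\sigma+\sigma\gamma)}{L}\Big\}.$$

**Proof.** Omit the index $k$. For $0<\alpha\le\hat\alpha$, (6), (4) and Lemma 2.1 give
$$\begin{aligned}F(x+\alpha d)-F(x)-\sigma\alpha\Delta&\le\alpha\big((1-\sigma)\varphi_x(d)-\sigma\gamma\,d^THd\big)+\tfrac L2\alpha^2\|d\|^2\\&\le\alpha\|d\|^2\big(\tfrac L2\alpha-(1-\sigma+\sigma\gamma)\underline\lambda\big)\le0.\end{aligned}$$
So every rejected trial stepsize exceeds $\hat\alpha$. ∎

## 3 A Property of the Search Direction

Although $\Delta^k$ is computed on one block, it can be compared with the model value at any vector of $\mathbb R^n$. Put
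$$\theta=\min\{1,\ 2(1-\gamma)\underline\delta/\bar\lambda\}.$$

**Lemma 3.1.** *Under Assumption 1, for every $k$,*
$$\Delta^k\le\theta\upsilon\Big(\varphi_{x^k}(u)+\frac{\bar\delta}2\|u\|^2\Big)\qquad\forall u\in\mathbb R^n.\tag{13}$$

**Proof.** Omit the index $k$ and let $p=d_D(x;\mathcal J)$. Then
$$\begin{aligned}\Delta&\le\theta\varphi_x(p)+\theta\,d^THp-(1-\gamma)d^THd\\&\le\theta\varphi_x(p)+\frac{\theta^2}{4(1-\gamma)}\,p^THp\\&\le\theta\,q_D(x;\mathcal J).\end{aligned}$$
The first line is (8) at the vector $\theta p$, followed by (4). The second completes the square, using that $H$ is positive definite on $S_{\mathcal J}$, which contains $d$ and $p$. The third uses $\theta\bar\lambda\le2(1-\gamma)\underline\delta$. Now apply (10) and the bound $q_D(x;\mathcal N)\le\varphi_x(u)+\frac{\bar\delta}2\|u\|^2$. ∎

**Corollary 3.1.** *Under the hypotheses of Lemma 2.2, inequality (3) holds for every $k$ with $\kappa=\sigma\underline\alpha\theta\upsilon$.*

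**Proof.** By (12) and Lemma 2.2, $-\Delta^k\le s^k/(\sigma\underline\alpha)$. Combine this with (13). ∎

## 4 Global Convergence and Rate of Convergence

We begin with cluster points, for which no Lipschitz condition is needed. The argument is the classical one for the Armijo rule; compare [10, Theorem 4.1(b)] and, for steps in all coordinates, [1].

**Theorem 4.1.** *Under Assumption 1, every cluster point of $\{x^k\}$ that lies in $\operatorname{dom}Q$ is stationary.*

**Proof.** Let $x^k\to\bar x\in\operatorname{dom}Q$ along a subsequence, to which all limits below refer. The values $F(x^k)$ are nonincreasing and $F$ is lsc at $\bar x$. Hence they are bounded below, and $s^k\to0$.

Suppose $\bar x$ is not stationary. By (4), there is a $y$ with $\varphi_{\bar x}(y-\bar x)+\frac{\bar\delta}2\|y-\bar x\|^2<0$. Since $Q$ is lsc, (13) with $u=y-x^k$ gives $\limsup\Delta^k<0$. Then (11) and (12) imply $\|d^k\|=O(|\Delta^k|)$, $\alpha^k\to0$ and $\alpha^kd^k\to0$. Eventually, therefore, $t=\alpha^k/\beta$ is at most $1$ and was tried and rejected. But continuity of $\nabla f$ at $\bar x$ and (4) give
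$$F(x^k+td^k)-F(x^k)\le t\Delta^k+o(t\|d^k\|)=(1-o(1))\,t\Delta^k.$$
So $t$ eventually satisfies (9), a contradiction. ∎

Cluster points automatically lie in $\operatorname{dom}Q$ if that set is closed or if $f$ is continuous on $\mathbb R^n$.

For the rate of convergence we use the error bound and separation conditions of Luo and Tseng, in the form of [10, Assumption 2].

**Assumption 2.**

(a) $\bar X\ne\emptyset$, and for each real $\zeta\ge\inf F$ there are $\tau,\epsilon>0$ such that $\operatorname{dist}(x,\bar X)\le\tau\|d_I(x;\mathcal N)\|$ for all $x$ with $F(x)\le\zeta$ and $\|d_I(x;\mathcal N)\|\le\epsilon$.

(b) There is a $\rho>0$ such that $F(y)=F(z)$ for all $y,z\in\bar X$ with $\|y-z\|<\rho$.

When (5) holds with $\ell=n$, the set $\bar X$ is closed, so the distance in (a) is attained. Indeed, let $z^i\in\bar X$ converge to $z$. For each $y\in\operatorname{dom}Q$ we have $cQ(z^i)\le cQ(y)+\nabla f(z^i)^T(y-z^i)$, and the right side is bounded by (5). Lower semicontinuity gives first $z\in\operatorname{dom}Q$ and then $\varphi_z\ge0$.

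We can now prove the main theorem. It is [10, Theorem 4.2], except that the condition $\sup_k\alpha^k_{\rm init}\le1$ is weakened to boundedness.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold, $f$ satisfies (5) with $\ell=n$, and $\sup_k\alpha^k_{\rm init}<\infty$. Then either $F(x^k)\downarrow-\infty$, or $\{F(x^k)\}$ converges at least Q-linearly and $\{x^k\}$ converges at least R-linearly to a point of $\bar X$.*

**Proof.** By (12), $F(x^k)$ decreases to a limit $v$. Assume that $v$ is finite, so that $s^k\to0$.

First let $r=d_I(x^k;\mathcal N)$ and $t=\min\{1,1/\bar\delta\}$. Lemma 2.1, (4), and (3) with $u=tr$ give
$$t\|r\|^2\le-\varphi_{x^k}(tr)\le\frac{s^k}\kappa+\frac t2\|r\|^2.$$
Thus $\|r\|^2\le2s^k/(\kappa t)\to0$. Let $z^k$ be a point of $\bar X$ nearest to $x^k$. Assumption 2(a) with $\zeta=F(x^0)$, and (12), yield for large $k$
$$\|x^k-z^k\|^2=O(s^k),\qquad\|x^{k+1}-x^k\|^2=O(s^k).\tag{14}$$

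Next apply (6) with base point $z^k$, where $\varphi_{z^k}\ge0$. Apply it also with base point $x^k$, together with (3) for $u=z^k-x^k$. These give, respectively, the two inequalities
$$-\frac L2\|x^k-z^k\|^2\le F(x^k)-F(z^k)\le\frac{s^k}\kappa+\frac{\bar\delta+L}2\|x^k-z^k\|^2.$$
Hence $|F(x^k)-F(z^k)|\le Ks^k$ for some $K>1$ and all large $k$. In particular, $F(z^k)\to v$.

By (14), $z^{k+1}-z^k\to0$. Assumption 2(b) then makes $F(z^k)$ eventually constant, and hence equal to $v$. So $F(x^k)-v\le Ks^k$ for large $k$, that is,
$$0\le F(x^{k+1})-v\le(1-1/K)\,(F(x^k)-v).$$
This is Q-linear convergence. Since $s^k\le F(x^k)-v$, (14) bounds $\|x^{k+1}-x^k\|$ by a constant times $(1-1/K)^{k/2}$. Summing shows that $\{x^k\}$ converges R-linearly. Its limit is also the limit of $\{z^k\}$, and so lies in the closed set $\bar X$. ∎

## 5 Complexity when $f$ Is Convex

For convex $f$, the set $\bar X$ consists of the minimizers of $F$. Assuming it is nonempty, put
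$$e^k=F(x^k)-\min F,\qquad r^0=\sup\{\operatorname{dist}(x,\bar X)^2\mid F(x)\le F(x^0)\},\qquad B=\bar\delta r^0.$$
We evaluate (3) on the segment toward a minimizer, the choice made in [10] and [7]. The resulting recursion is solved by a standard comparison with an integral (see, for example, [11, Lemma 3]), which covers the geometric and sublinear phases together.

**Theorem 5.1.** *Suppose $f$ is convex, $\bar X\ne\emptyset$ and $r^0<\infty$. Suppose Assumption 1 and (5) hold, with $|\mathcal J^k|\le\ell$ for all $k$. Let $\kappa=\sigma\underline\alpha\theta\upsilon$ and $\epsilon>0$. Then $e^k\le\epsilon$ whenever*
$$k\ge\frac2\kappa\left[\ln^+\frac{e^0}{\max\{\epsilon,B\}}+\Big(\frac B\epsilon-1\Big)^+\right].\tag{15}$$

**Proof.** Suppose $e^k>\epsilon$, and let $i<k$. Convexity gives $\varphi_{x^i}(z-x^i)\le-e^i$ for every $z\in\bar X$. Use (4) and (3) with $u=t(z-x^i)$, where $t=e^i/\max\{e^i,B\}$. Taking the infimum over $z$ and noting that $tB\le e^i$, we get
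$$te^i\le\frac{s^i}\kappa+\frac{t^2B}2\le\frac{s^i}\kappa+\frac{te^i}2.$$
Equivalently, $(e^i-e^{i+1})\,w(e^i)\ge1$, where $w(a)=2\max\{a,B\}/(\kappa a^2)$. Since $w$ is positive and decreasing on $(0,\infty)$,
$$k\le\int_{e^k}^{e^0}w(a)\,da<\int_\epsilon^{e^0}w(a)\,da.$$
The last integral is at most the right side of (15). ∎

To compare with [10, Theorem 5.1], let $C=\min\{1,2-2\gamma\}\min\{1,\underline\delta/\bar\lambda\}\,\upsilon$. Then $\kappa\ge C\sigma\underline\alpha$. For $\epsilon>B$, Theorem 5.1 therefore implies the bound given there. For $\epsilon\le B$, it shows that
$$k\ge\left\lceil\frac2{C\sigma\underline\alpha}\ln^+\frac{e^0}B\right\rceil+\left\lceil\frac{\omega B}{C\sigma\underline\alpha\,\epsilon}\right\rceil\tag{16}$$
suffices with $\omega=2$.

The manuscript version of [10] that we used states (16) with $\omega=1$. A factor $1/2$ is lost in passing to its equation (19). We have not checked the journal version. The orders of complexity in [10] are unaffected, but no other proof can restore the constant, as the Appendix shows.

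**Proposition 5.1.** *For every $\omega\in(0,2)$, there is an instance of Theorem 5.1, with $P$ polyhedral and nonseparable, and there are $\epsilon\in(0,B]$ and $k$ satisfying (16), such that $e^k>\epsilon$.*

## 6 Block Selection when $P$ Is Separable

Theorems 4.2 and 5.1 are most useful when (10) can be met by small blocks. The next result is [10, Proposition 6.1]. We keep its reduction argument, but replace the superadditivity estimate [10, Lemma 6.1] with a linear upper bound, in the spirit of List and Simon [5].

**Proposition 6.1.** *Let $P(x)=\sum_jP_j(x_j)$ with each $P_j$ proper, convex and lsc. Let $D$ be diagonal and positive definite, $x\in\operatorname{dom}Q$, and $\operatorname{rank}A<\ell\le n$. Then some nonempty $\mathcal J$ with $|\mathcal J|\le\ell$ satisfies*
$$q_D(x;\mathcal J)\le\frac{q_D(x;\mathcal N)}{n-\ell+1}.$$

**Proof.** Let $d=d_D(x;\mathcal N)$ and define
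$$a_j=\nabla f(x)_jd_j+\tfrac12D_{jj}d_j^2+cP_j(x_j+d_j)-cP_j(x_j),\qquad T=\Big\{t\in[0,1]^n\ \Big|\ \sum_jt_jd_jA_j=0\Big\}.$$
The all-ones vector $\mathbf 1$ lies in $T$, and $a^T\mathbf 1=q_D(x;\mathcal N)\le0$. If $t\in T$ is supported in $\mathcal J$, test (7) with $u_j=t_jd_j$. Convexity in each coordinate gives $q_D(x;\mathcal J)\le a^Tt$. By averaging, it suffices to write $\mathbf 1$ as a sum of at most $n-\ell+1$ members of $T$, each with at most $\ell$ nonzero entries.

Let $t\in T$ have more than $\ell$ nonzero entries. Then $0$ is a convex combination of the vectors $d_jA_j$ with $t_j>0$. By Carathéodory's theorem in the column space of $A$, it is a convex combination of at most $\operatorname{rank}A+1\le\ell$ of them. Subtract from $t$ the largest multiple of this coefficient vector that leaves $t$ nonnegative. Both the subtracted vector and the remainder lie in $T$, and the remainder has smaller support. Starting from $\mathbf 1$, at most $n-\ell$ subtractions are needed. ∎

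Thus, for separable $P$ and diagonal $D^k$, blocks of size at most $\ell$ can achieve $\upsilon=1/n$. If each $\operatorname{dom}P_j$ also has length at most $b_{\max}$, then $r^0\le nb_{\max}^2$. Under the remaining hypotheses of Theorem 5.1, the number of iterations is then
$$O\big(n^2b_{\max}^2/\epsilon+n\ln^+(e^0/\epsilon)\big).$$
The implied constant depends only on $L$, the matrix bounds and the line search parameters.

## 7 Conclusions and Extensions

The proof of Theorem 4.2 uses only two properties of the iteration: inequality (3) and the bound $\|x^{k+1}-x^k\|^2=O(s^k)$. For a problem satisfying Assumption 2 and (5) with $\ell=n$, its conclusion therefore holds for any sequence in $\operatorname{dom}Q$ with these properties. Other block selection rules or line searches can be analyzed by checking them.

The example behind Proposition 5.1 uses a nonseparable $P$ and matrices $D^k$ that vary with $k$. We do not know the best coefficient in (16) when $P$ is separable and $D^k$ is fixed.

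## 8 Appendix: Proof of Proposition 5.1

Fix $\mu\in(0,1)$ and an integer $N\ge1/\mu$, and put $\eta=(N+1)^{-2}$. The variable is $x=(\xi,y_1,\dots,y_N)$, and $y_{N+1}$ denotes the constant $0$. Take $f=0$, $c=1$, no equality constraints, and
$$P(\xi,y)=\max_{1\le j\le N+1}\{\xi/j-\eta y_j\}\qquad\text{for }0\le\xi\le1,\ y\ge0,$$
with $P=\infty$ elsewhere. The minimum value is $0$, attained exactly at the feasible points with $\xi=0$. For $x^0=(1,0)$ we have $e^0=r^0=1$.

For $k<N$, let $\mathcal J^k$ index $y_1,\dots,y_{k+1}$ and let $H^k=\mu\eta^2I$. Let $D^k$ be diagonal, with entries $\mu\eta^2$ on $\mathcal J^k$ and $\mu$ elsewhere. For $k\ge N$, take $\mathcal J^k=\mathcal N$ and $H^k=D^k=\mu\eta^2I$. Choose
$$\gamma=\tfrac12,\qquad\sigma=\beta=1-\mu,\qquad\alpha^k_{\rm init}=1,\qquad\upsilon=\frac{2\mu(1-\mu)}{1+2\mu}.$$
We may use $\ell=n$, $L=\underline\lambda=\bar\lambda=\underline\delta=\mu\eta^2$ and $\bar\delta=\mu$. Then $B=\mu$, $C=\upsilon$ and $\underline\alpha=1-\mu$.

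We claim that, for $k\le N$, the iterate $x^k$ is given by
$$\xi=1,\qquad\eta y_j=\Big(\frac1j-\frac1{k+1}\Big)^+,\qquad\text{so that}\quad e^k=\frac1{k+1}.\tag{17}$$
Assume this for some $k<N$, and put $s=1/((k+1)(k+2))$. Let $d$ have entries $s/\eta$ on $\mathcal J^k$ and $0$ elsewhere. Then $x^k+d$ is the point (17) for $k+1$, and the pieces $j=1,\dots,k+2$ of $P$ are active there.

Average their gradients with weight $\mu s$ on each of the first $k+1$ pieces and weight $1-(k+1)\mu s>0$ on the last. On $\mathcal J^k$, the resulting subgradient has entries $-\mu\eta s$, as does $-H^kd$. Hence $d=d^k$, and
$$-s\le\Delta^k=q_{D^k}(x^k;\mathcal J^k)=-s+\tfrac12\mu(k+1)s^2\le-(1-\mu)s.$$
The unit step changes $F$ by $-s\le\sigma\Delta^k$, so it is accepted. This proves (17).

It remains to check (10) for $k<N$. Bound $P$ from below by its piece $j=k+2$ and minimize the resulting quadratic without constraints. This gives
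$$q_{D^k}(x^k;\mathcal N)\ge-s-\frac{(k+2)^{-2}+\eta^2}{2\mu}\ge-\Big(1+\frac1{2\mu}\Big)s,$$
because $s-(k+2)^{-2}\ge(N+1)^{-3}\ge\eta^2$. The last two displays imply (10). For $k\ge N$, (10) holds because the block is $\mathcal N$.

Now let $\epsilon=1/(N+1)\le B$. The first term of (16) does not depend on $N$, and the second is
$$\left\lceil\frac{\omega(1+2\mu)}{2(1-\mu)^3}\,(N+1)\right\rceil.$$
Since $\omega<2$, we can fix $\mu$ so small that the coefficient of $N+1$ is less than $1$. For large $N$, the index $k=N-1$ then satisfies (16), whereas $e^{N-1}=1/N>\epsilon$. ∎
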